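# Total Policy Oscillation: How Uneven Errors Govern the Stability of KL-Regularized Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the total oscillation of KL-regularized value iteration, that is, the sum of all drops in return over a run with martingale errors. It is governed by the ratio $\kappa$ between the largest and smallest error variance. Fix the discount and the regularization strength. With $n$ state-action pairs, $T$ iterations and $\kappa,\sqrt T\gtrsim\log n$, the worst-case expected total is
$$\min\{\sqrt T,\ \kappa\log(2+T/\kappa^2),\ \kappa n\}$$
up to factors polynomial in $\log n$. No choice of the interpolation coefficients of cautious policy programming changes this order. Adding independent noise does, from $\sqrt T$ to at most $\log T$. On a two-action problem with a small gap, on-policy batches of size $M$ give total oscillation $\Theta(\sqrt M)$, while evenly split batches give $O(1/\sqrt M)$.

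## 1. Introduction

A reinforcement learning (RL) agent can converge to an optimal policy and still become worse many times along the way. When intermediate policies are deployed, each of these drops matters.

Two remedies are widely studied. One interpolates between the updated policy and its predecessor [2, 3]. The other penalizes the Kullback-Leibler (KL) divergence between them, which averages the errors of successive iterations [4, 5, 6].

Zhu, Kitamura and Matsubara [1] combined both in *cautious policy programming* (CPP). They evaluated it by norms of the sequence of drops in return, which they measured but did not bound. They also omitted the error term from their coefficient, on the grounds that martingale errors cancel out.

This suggests a question: **does cancellation of the errors keep the accumulated drops small?** Known convergence rates bound the $k$-th drop by $O(k^{-1/2})$, and hence the total by $O(\sqrt T)$. They say nothing about how often drops occur.

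We show that cancellation alone gives nothing better, and we identify the property that does. The return oscillates while two actions are nearly tied. Noise of comparable size everywhere breaks such ties quickly. Noise that is weak near a tie and strong elsewhere keeps restoring the tie and lets it persist.

Our contributions are the following:

- We bound the oscillation in terms of the action gaps and a variance ratio, with constants polylogarithmic in the problem size.
- We prove a matching lower bound for every interpolation rule, including rules that see the future.
- We show that injected noise reduces worst-case oscillation, and that larger on-policy batches can increase oscillation.

Secs. 2 and 3 give related work and notation. Sec. 4 presents the bounds and Sec. 5 treats on-policy sampling. Secs. 6 and 7 discuss and conclude. All proofs are in the Appendix.

## 2. Related Work

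Conservative and safe policy iteration [2, 3] lower bound the improvement of a single update, given accurate advantages. CPP [1] simplifies their coefficient with a bound on the distance between consecutive regularized policies [5]. Under persistent errors, that distance bound does not decay.

Error averaging by KL regularization was established in [4, 5, 6]. In particular, [6, Theorem 1] bounds the loss at iteration $k$ by a multiple of the average error plus $O(1/k)$. Later work gives minimax sample complexity [7] and rates for related mirror descent schemes with one-step evaluation [8, 9, 10]. These results concern the distance to optimality. The $O(\sqrt T)$ consequence of [6] is the best gap-independent bound on total oscillation that we know of.

Policy changes have been studied empirically as *policy churn* [11] and limited by design in low-switching algorithms [12]. The closest mathematical precedent is due to Devroye, Lugosi and Neu [13]. They show that following the leader among $N$ experts perturbed by independent random walks makes $O(\sqrt{T\log N})$ switches in expectation. We take from them the ideas of counting near ties and of stabilizing by random-walk perturbation. Their proofs use explicit binomial and Gaussian laws, whereas our errors may depend on the history and propagate through a Bellman recursion.

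Our count of near ties is a discrete Tanaka (local time) argument. It uses the relation between Jensen gaps and variances familiar from exponential weights [14], and a total variance inequality in the manner of [15]. Concentrating a martingale by slowing it near the origin is known from controlled random walks [16].

## 3. Preliminary

### 3.1 Reinforcement Learning

Consider a finite Markov decision process (MDP) with state-dependent action sets and $n\ge2$ state-action pairs. It has kernel $P$, rewards $r\in[-1,1]^n$, discount $\gamma\in(0,1)$ and initial state $s_0$. Put $H=1/(1-\gamma)$ and $\lambda=\log(2n)$. Unmarked norms are supremum norms.

For a policy $\pi$, let $\langle\pi,x\rangle$ and $\mathrm{Var}_\pi(x)$ be the statewise mean and variance of $x(s,\cdot)$. Define
$$N^\pi=(I-\gamma P_\pi)^{-1},\qquad d^\pi=(1-\gamma)N^\pi(s_0,\cdot),\qquad J(\pi)=(1-\gamma)V^\pi(s_0).$$
A subscript, as in $V^\pi_R$ or $Q^*_R$, means that $r$ is replaced by the reward vector $R$.

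The *gap* of a pair is $\Delta(s,a)=V^*(s)-Q^*(s,a)$. The set $\mathcal G$ of *gap scales* consists of the $\delta\in2^{\mathbb Z}$ for which $(\delta/2,\delta]$ contains a gap. Thus $|\mathcal G|\le n$, and every scale is at most $4H$.

**Lemma 1** ([2]). *For any two policies,* $J(\pi')-J(\pi)=\sum_s d^{\pi'}(s)\langle\pi'-\pi,Q^\pi\rangle(s)$.

### 3.2 CPP and Policy Oscillation

Let $1/\beta>0$ be the KL coefficient, let $\pi_0$ be uniform and let $V_0=0$. For $k\ge1$,
$$
\begin{aligned}
Q_k&=r+\gamma PV_{k-1}+\varepsilon_k, &\pi_k&\propto\pi_{k-1}e^{\beta Q_k},\\
V_k&=\beta^{-1}\log\langle\pi_{k-1},e^{\beta Q_k}\rangle,\qquad &\tilde\pi_k&=\zeta_k\pi_k+(1-\zeta_k)\pi_{k-1}.
\end{aligned}\tag{1}
$$
This is the first scheme of [1, Sec. 4.3.2], with one backup per iteration and no entropy bonus. The mixture $\tilde\pi_k$ is deployed but does not serve as the KL baseline. The coefficients $\zeta_k\in[0,1]$ are arbitrary random variables, and $\zeta_k\equiv1$ gives plain KL-regularized value iteration [4, 6].

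The errors $\varepsilon_k$ are martingale differences for a filtration $(\mathcal F_k)$, with $\|\varepsilon_k\|\le b$ for some $b\ge1$. Write $E_k=\sum_{j\le k}\varepsilon_j$.

The oscillation over $T$ iterations is
$$O_k=\big(J(\tilde\pi_k)-J(\tilde\pi_{k+1})\big)_+,\qquad\|\mathcal OJ\|_p^p=\sum_{k=1}^TO_k^p .$$
For $p=2$ this is the criterion of [1], applied to expected returns. We call the case $p=1$ the *total oscillation*.

## 4. Proposed Analysis

In this section and in Secs. A.1–A.3, $C$ denotes a changing constant bounded by a universal polynomial in $H$, $b$, $1/\beta$ and $\lambda$.

### 4.1 The Variance Ratio

The errors have *variance ratio at most* $\kappa\in[1,\infty]$ if there is a number $v\in(0,b^2]$ such that, for all $k$, all $(s,a)$ and all real $t$,
$$\mathbb E[e^{t\varepsilon_k(s,a)}\mid\mathcal F_{k-1}]\le e^{t^2v/2},\qquad\mathbb E[\varepsilon_k\varepsilon_k^\top\mid\mathcal F_{k-1}]\succeq\frac v\kappa I.\tag{2}$$

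By Hoeffding's lemma, every error sequence of Sec. 3.2 qualifies with $\kappa=\infty$. For a finite example, give every pair the same number of independent sampled transitions, and let rewards carry independent centered noise in $[-1,1]$ of variance $\sigma^2$. Then $b=4H$ and $\kappa=16H^2/\sigma^2$ are valid for every batch size.

### 4.2 Variance-ratio-aware Upper Bound

We compare Eq. (1) with the unregularized MDP whose reward is $R_k=kr+E_k$. Let $\mu_k$ be its deterministic optimal policy, with ties broken in a fixed order. Let $D_k(s,a)=V^*_{R_k}(s)-Q^*_{R_k}(s,a)$ be its gaps. With $L=4H(2Hb+\lambda/\beta)$, define
$$z_k(s)=\min\Big\{1,\sum_{a\ne\mu_k(s)}e^{-D_k(s,a)/L}\Big\},\qquad q_k=\sum_sd^{\mu_k}(s)z_k(s).$$
The number $q_k\in[0,1]$ measures how often $\mu_k$ meets a near tie. The first lemma shows that the algorithm follows $\mu_k$ away from such ties.

**Lemma 2.** *For $k\ge1$, every mixture $\pi$ of $\pi_{k-1},\pi_k,\pi_{k+1}$ satisfies*
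$$\pi(a|s)\le e^{-\beta(D_k(s,a)-L)},\qquad1-\pi(\mu_k(s)|s)\le3z_k(s).$$

*Proof.* Deferred to Sec. A.1.

The second lemma shows that near ties are rare.

**Lemma 3.** *Under Eq. (2), for every $K\ge1$,*
$$\Big\|\sum_{k=1}^Kq_k\Big\|_{L^2}\le C\kappa\sqrt{K/v}.$$

*Proof.* Deferred to Sec. A.2.

Weighting each near tie by the gaps still in contention gives the main bound.

**Theorem 4.** *Suppose the errors have variance ratio at most $\kappa$. For all coefficients $\zeta_k$, all $T\ge1$ and all $p\in[1,2]$,*
$$\mathbb E\|\mathcal OJ\|_p^p\le C\sum_{\delta\in\mathcal G}\delta^p\min\Big\{T,\ \frac1{\delta^2},\ \frac\kappa\delta\Big\}.\tag{3}$$

*Proof.* Deferred to Sec. A.3.

An action with gap $\delta$ stays in contention for up to about $\delta^{-2}$ iterations. Only about $\kappa/\delta$ of these are near ties, and each costs about $\delta$. For $p=1$ the gap cancels, so each scale contributes $O(\kappa)$, however small it is.

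### 4.3 Matching Lower Bound

The terms of Eq. (3) can be attained simultaneously.

**Theorem 5.** *For every $\gamma$ and $\beta$ there is $c>0$ with the following property. Let $p\in[1,2]$, let $\mathcal G$ be any set of $N\ge1$ powers of two in $[T^{-1/2},c/\log(2N)]$, and let $\kappa\ge\log(2N)/c$. There are an MDP with at most $4N+1$ pairs and nonzero gaps in $\mathcal G$, and errors with $b=1$ and variance ratio at most $\kappa$, such that*
$$\mathbb E\|\mathcal OJ\|_p^p\ge c\sum_{\delta\in\mathcal G}\delta^p\min\Big\{T,\ \frac1{\delta^2},\ \frac\kappa\delta\Big\}$$
*for all coefficients $\zeta_k$, even if they depend on future errors.*

*Proof.* Deferred to Sec. A.5.

Optimizing over the gaps gives the worst-case rates. Put
$$\Lambda_1=\min\{\sqrt T,\ \kappa\log(2+T/\kappa^2),\ \kappa n\},\qquad\Lambda_2=\min\{\log(2T),\ \log(2\kappa),\ n\}.$$

**Corollary 6.** *For $p=1,2$ we have $\mathbb E\|\mathcal OJ\|_p^p\le C\Lambda_p$. Conversely, there is $c'=c'(\gamma,\beta)>0$ such that, if $n\ge5$ and $\min\{\kappa,\sqrt T\}\ge(\log n)/c'$, each of*
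$$\mathbb E\|\mathcal OJ\|_1\ge c'\Lambda_1,\qquad\mathbb E\|\mathcal OJ\|_2^2\ge c'\Lambda_2/\log n$$
*holds for all coefficients on some instance with at most $n$ pairs.*

*Proof.* Deferred to Sec. A.6.

At a fixed problem size, the criterion $\|\mathcal OJ\|_2$ is therefore bounded in expectation even when the total oscillation is of order $\sqrt T$.

### 4.4 Dithered CPP

The learner can enforce a small variance ratio. *Dithered CPP* adds a fresh independent uniform sign to every entry of $Q_k$ in Eq. (1).

**Corollary 7.** *For arbitrary martingale errors bounded by $b$, dithered CPP satisfies*
$$\mathbb E\|\mathcal OJ\|_1\le C\min\{\log(2T),n\},\qquad\mathbb E\|\mathcal OJ\|_2^2\le C,\qquad\mathbb E\|V^*-V^{\tilde\pi_T}\|\le C/\sqrt T.$$

*Proof.* Deferred to Sec. A.6.

Dithering thus removes the $\sqrt T$ growth and keeps the $T^{-1/2}$ convergence rate.

## 5. Results for On-policy Sampling

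The errors in Theorem 5 are designed for the purpose. Uneven variances also arise naturally, because on-policy CPP collects its data with the deployed policy.

### 5.1 Setup

There is one state and two actions, with mean rewards $\Delta>0$ and $0$. Each observed reward is its mean plus an independent uniform sign. Iteration $k+1$ averages $m_k(a)$ observations of action $a$. For an integer batch size $M\ge1$ we compare two allocations:

- **On-policy:** $m_k(a)=\lceil M\tilde\pi_k(a)\rceil$, with $\tilde\pi_0=\pi_0$.
- **Even:** $m_k(a)=\lceil M/2\rceil$.

Both sample every action at every iteration. Here $\zeta_k$ is any $\mathcal F_k$-measurable coefficient, and $T=\infty$.

### 5.2 Results

**Theorem 8.** *There are $c,C>0$, depending only on $\beta$, such that whenever $0<\Delta\le c/M$,*
$$c\sqrt M\le\mathbb E\|\mathcal OJ\|_1\le C\sqrt M\quad\text{(on-policy)},\qquad\mathbb E\|\mathcal OJ\|_1\le C/\sqrt M\quad\text{(even)}.$$

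*Proof.* Deferred to Sec. A.7.

On a fixed problem with a small gap, on-policy oscillation thus grows like $\sqrt M$ throughout $1\le M\le c/\Delta$. A nearly deterministic policy samples the rare action once, so the noise that restores a tie stays strong. At a tie both actions are well sampled, so a larger batch makes the tie last longer.

## 6. Discussion

The entropy bonus was omitted because it makes the total oscillation linear in $T$. In Sec. 5.1 with $M=1$ and $\Delta=1/2$, it turns the score difference into $X_k=\alpha X_{k-1}+1/2+\varepsilon_k(1)-\varepsilon_k(2)$ with $\alpha\in[0,1)$. This process is bounded. A fixed finite pattern of signs holds it above $1$ for two steps and then below $-1$ for two steps, which forces a constant drop. That pattern recurs at a positive rate.

The lower bounds concern Eq. (1), not all algorithms. For example, deploying only the policies $\pi_{2^j}$ gives a bounded total by the known convergence rate. They also do not contradict the guarantee of [1], which compares $\tilde\pi_{k+1}$ with $\pi_k$ and not with the previously deployed $\tilde\pi_k$. Growth in $T$ is a worst case over MDPs, since Eq. (3) stays bounded for any fixed MDP.

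Several questions remain open. We have not optimized the dependence on the horizon, and the lower bound needs $\kappa\gtrsim\log n$. Sampled transitions with noiseless rewards can have $\kappa=\infty$, and we do not know their worst case without dithering. The second scheme of [1], which feeds the mixture back as the KL baseline, is not covered.

## 7. Conclusion

We characterized the accumulated drops of KL-regularized value iteration under martingale errors. Error cancellation gives convergence, while comparable error variances give a total oscillation at most logarithmic in time. Interpolating consecutive policies cannot replace the second property, but injected noise can supply it.

## Appendix A

### A.1 Proof of Lemma 2

Let $\Psi_k=\sum_{j=1}^kQ_j$ and $W_k=\sum_{j=1}^kV_j$. Telescoping Eq. (1), as in [4, 6], gives
$$\pi_k\propto e^{\beta\Psi_k},\qquad W_k=\beta^{-1}\log\langle\pi_0,e^{\beta\Psi_k}\rangle,\qquad\Psi_k=R_k+\gamma PW_{k-1}.\tag{A.1}$$
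By induction, $\|V_k\|\le\|Q_k\|\le2Hb$. Hence $\|W_{k-1}-\max_a\Psi_k\|\le2Hb+\lambda/\beta$.

This also bounds the residual of $\Psi_k$ in the Bellman optimality equation for $R_k$. By contraction, $\|\Psi_k-Q^*_{R_k}\|\le L/4$. It follows that $\|\Psi_j-Q^*_{R_k}\|\le L/2$ for $|j-k|\le1$, which proves the first claim.

Since $\beta L\ge1$, we have $\min\{1,e^{-\beta(D_k-L)}\}\le e^{1-D_k/L}$. Summing over $a\ne\mu_k(s)$ proves the second. ∎

### A.2 Proof of Lemma 3

Our potential is the soft optimal value at temperature $L$ [17], the unique solution of
$$\Phi_R(s)=L\log\sum_a\exp\big((R+\gamma P\Phi_R)(s,a)/L\big).$$
Let $w\propto\exp((R+\gamma P\Phi_R)/L)$ be its policy, and put $\theta(s)=1-\sum_aw(a|s)^2$. The soft maximum dominates the maximum, and $\Phi_R$ equals $V_R^w$ plus $L$ times the discounted entropy of $w$. Therefore
$$V^*_R\le\Phi_R\le V^w_R+HL\lambda.\tag{A.2}$$
We take $R=R_k$ and omit the index $k$ in the first two steps.

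**Step 1: near ties force $w$ to randomize.** Put $f=(\Phi_R-V_R^*)/L\in[0,H\lambda]$. Then
$$e^{f(s)}=\sum_a\exp\big(-D(s,a)/L+\gamma Pf(s,a)\big),$$
and $w(a|s)$ is the $a$-th term divided by the sum.

The map $F(g)=\log(e^{\gamma P_\mu g}+z)$ is a monotone $\gamma$-contraction, and $f\ge F(f)$. The function $g=(1-\gamma)N^\mu z/3$ lies in $[0,1/3]$ and satisfies
$$F(g)-\gamma P_\mu g\ge\log(1+e^{-1/3}z)\ge z/3\ge g-\gamma P_\mu g.$$
Thus $g\le F(g)$. Iterating $F$ gives $g\le f$, so $q\le3f(s_0)$.

Next let $\hat a$ maximize $w(\cdot|s)$, with probability $m\ge1/n$. Then $1-m\le\theta(s)$. Treating $m\ge1/2$ and $m<1/2$ separately gives $\log(1/m)\le2\lambda(1-m)$. Also $Pf(s,\hat a)\le P_wf(s)+(1-m)H\lambda$. Hence
$$f(s)\le\gamma Pf(s,\hat a)+\log(1/m)\le\gamma P_wf(s)+3H\lambda\theta(s).$$
Solving this inequality yields
$$q\le9H\lambda\,N^w\theta(s_0).\tag{A.3}$$

**Step 2: randomization makes the potential curved.** Let $\|h\|\le2b$, $y=\Phi_{R+h}-\Phi_R$ and $x=h+\gamma Py$. Then $y=L\log\langle w,e^{x/L}\rangle$, so $\|y\|\le\|x\|\le H\|h\|\le L/4$.

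For $0\le t\le1/L$, the tilt of $w$ by $e^{tx}$ is at least $e^{-1/2}w$. Taylor's theorem for $t\mapsto\log\langle w,e^{tx}\rangle$ therefore gives
$$\rho:=y-\langle w,x\rangle\ge\mathrm{Var}_w(x)/(4L).$$
Put $u=y-V_h^w$. Then $u=N^w\rho$, $0\le u\le L/2$ and $x=Q_h^w+\gamma Pu$. By Jensen's inequality,
$$\mathrm{Var}_w(\gamma Pu)\le\gamma^2P_w(u^2)-(u-\rho)^2\le-(I-\gamma P_w)(u^2)+2u\rho.$$
Applying $N^w$ gives $N^w\mathrm{Var}_w(\gamma Pu)\le Lu$. Consequently
$$N^w\mathrm{Var}_w(Q_h^w)\le2N^w\mathrm{Var}_w(x)+2N^w\mathrm{Var}_w(\gamma Pu)\le10Lu.\tag{A.4}$$

**Step 3: noise turns curvature into drift.** Take $h=r+\varepsilon_{k+1}$. For $a\ne a'$, the difference $Q_h^w(s,a)-Q_h^w(s,a')$ is an $\mathcal F_k$-measurable linear form in $h$. Its coefficients at $(s,a)$ and $(s,a')$ are $1+tw(a|s)$ and $-1+tw(a'|s)$, where
$$t=\gamma\sum_{s'}\big(P(s'|s,a)-P(s'|s,a')\big)N^w(s',s).$$
One of the two has modulus at least $1$. By Eq. (2), the form has conditional second moment at least $v/\kappa$. Summing over unordered pairs of actions with weights $w(a|s)w(a'|s)$ gives
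$$\mathbb E[\mathrm{Var}_w(Q_h^w)\mid\mathcal F_k]\ge v\theta/(2\kappa).$$

We also have $\mathbb E[V_h^w\mid\mathcal F_k]=V^w$, and Eq. (A.2) gives $k(V^*-V^w)\le2H\|E_k\|+HL\lambda$. Set $Z_k=\Phi_{R_k}(s_0)-kV^*(s_0)$. Combining these facts with Eqs. (A.3) and (A.4),
$$\frac{v\,q_k}{180LH\lambda\kappa}\le\mathbb E[Z_{k+1}-Z_k\mid\mathcal F_k]+\frac{2H\|E_k\|+HL\lambda}k.\tag{A.5}$$

**Step 4: summation.** The standard bound for maxima of sub-Gaussian variables gives $\mathbb E\|E_k\|^2\le Cvk$ and $\mathbb E[\|\varepsilon_{k+1}\|^2\mid\mathcal F_k]\le Cv$. By Eq. (A.2), $|Z_k|\le H\|E_k\|+HL\lambda$. For $k\ge1/v$, it follows that $\|Z_k\|_{L^2}\le C\sqrt{vk}$, and that the last term of Eq. (A.5) has $L^2$ norm at most $C\sqrt{v/k}$.

Given $\mathcal F_k$, the variable $Z_{k+1}$ is $H$-Lipschitz in $\varepsilon_{k+1}$, so its conditional variance is at most $Cv$. Sum Eq. (A.5) over $1/v\le k\le K$. The conditional expectations telescope up to a martingale of $L^2$ norm at most $C\sqrt{vK}$. The whole right side therefore has $L^2$ norm at most $C\sqrt{vK}$.

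The indices $k<1/v$ add at most $\min\{K,1/v\}\le\sqrt{K/v}$ to $\sum_kq_k$. ∎

### A.3 Proof of Theorem 4

**A single iteration.** Call $(s,a)$ *live* at time $k$ if $k\Delta(s,a)\le4H\|E_k\|+4L$. Let $g_k$ be the largest live gap, and put $t_k=\max_{s,a}\Delta(s,a)e^{-\beta k\Delta(s,a)/2}$.

Since $\|D_k-k\Delta\|\le2H\|E_k\|$, a pair that is not live has $D_k\ge k\Delta/2+2L$. In particular, $\mu_k$ uses only live pairs. For $\pi\in\{\tilde\pi_k,\tilde\pi_{k+1}\}$, Lemma 2 bounds the probability of a non-live action by $n^{-1}e^{-\beta k\Delta/2}$. Hence
$$0\le V^*-V^\pi=N^\pi\langle\pi,\Delta\rangle\le H(g_k+t_k).\tag{A.6}$$
From $Q^\pi=V^*-\Delta-\gamma P(V^*-V^\pi)$ we obtain
$$|Q^\pi(s,\mu_k(s))-Q^\pi(s,a)|\le\max\{g_k,\Delta(s,a)\}+\gamma H(g_k+t_k).$$
Lemmas 1 and 2 now give $|J(\mu_k)-J(\pi)|\le3Hq_kg_k+Ht_k$. Using both choices of $\pi$ and $q_k\le1$,
$$O_k^p\le C(q_kg_k^p+t_k^p).$$

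**Splitting by scale.** Let $\tau_\delta$ be the last $k\ge0$ with $k\delta\le8H\|E_k\|+8L$. A gap in $(\delta/2,\delta]$ is not live after $\tau_\delta$, so
$$\|\mathcal OJ\|_p^p\le C\sum_{\delta\in\mathcal G}\delta^p\Big(\sum_{k=1}^{T\wedge\tau_\delta}q_k+\sum_{k=1}^Te^{-\beta k\delta/4}\Big).$$
The second inner sum is at most $\min\{T,4/(\beta\delta)\}$. This suffices because $\delta\le4H$ and $\kappa\ge1$.

For the first inner sum, put $x=\delta/(16H)$ and $K=\lceil4\lambda v/x^2+16L/\delta\rceil$. If $\tau_\delta\ge jK$ with $j\ge1$, then $\|E_k\|\ge kx$ for some $k\ge jK$. Ville's inequality for the $2n$ supermartingales $\exp(\pm xE_k(s,a)/v-kx^2/(2v))$ gives
$$\Pr(\tau_\delta\ge jK)\le2ne^{-jKx^2/(2v)}\le e^{-j}.$$
Thus $\mathbb E\tau_\delta\le2K\le C(v/\delta^2+1/\delta)$. As $q_k\le1$, the first inner sum has expectation at most $\min\{T,C/\delta^2\}$, and at most $C/\delta$ when $v\le\delta$.

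When $v>\delta$, we have $K\le Cv/\delta^2$. Cauchy–Schwarz and Lemma 3 then give
$$\mathbb E\sum_{k\le\tau_\delta}q_k\le\sum_{j\ge0}e^{-j/2}\,C\kappa\sqrt{(j+1)K/v}\le C\kappa/\delta.\qquad∎$$

### A.4 An Occupation Lemma

Both lower bounds rest on the following statement.

**Lemma 9.** *Fix $\beta>0$ and $B\ge1$. Let $X_{k+1}=X_k+\Delta+\eta_{k+1}$ for $0\le k<K$ be adapted. Suppose the $\eta_k$ are martingale differences with $|\eta_k|\le4$, and that $\nu_k=\mathbb E[\eta_{k+1}^2\mid\mathcal F_k]$ satisfies*
$$B^{-1}\min\{1,e^{\beta|X_k|}/M\}\le\nu_k\le Be^{\beta|X_k|}/M.$$
*There is $c_0=c_0(\beta,B)\in(0,1)$ such that, if $\tau$ is a stopping time and*
$$1\le M\le c_0\sqrt K,\quad0\le\Delta\le c_0/\sqrt K,\quad\mathbb E|X_0|\le c_0\sqrt K,\quad\Pr(\tau<K)\le c_0,$$
*then $\mathbb E\,\#\{k<K\wedge\tau:|X_k|\le5\}\ge c_0M\sqrt K$.*

*Proof.* The constants $c,c_1,C$ below depend only on $\beta$ and $B$, and $c_0$ is chosen last.

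The function $\phi(x)=\log(1+e^{-\beta x})$ is $\beta$-Lipschitz and has $\phi''(x)\ge\beta^2e^{-\beta|x|}/4$. The steps of $X$ are at most $5$, so Taylor's theorem gives
$$\mathbb E[\phi(X_{k+1})-\phi(X_k)\mid\mathcal F_k]\ge\Delta\phi'(X_k)+c\,\nu_ke^{-\beta|X_k|}.\tag{A.7}$$
Let $S_k=\sum_{j\le k}\eta_j$. Summation yields
$$\mathbb E\sum_{k<K}\nu_ke^{-\beta|X_k|}\le C(\mathbb E|S_K|+\Delta K)\le C\sqrt K.$$

The lower variance bound implies $1\le B\nu_k(1+Me^{-\beta|X_k|})$. Hence $K\le B\,\mathbb ES_K^2+CM\sqrt K$, and $\mathbb ES_K^2\ge K/(2B)$ for small $c_0$. Azuma's inequality gives $\mathbb ES_K^4\le CK^2$, so Hölder's inequality gives $\mathbb E|S_K|\ge c_1\sqrt K$. Discarding the event $\{\tau<K\}$ by Cauchy–Schwarz,
$$\mathbb E|X_{K\wedge\tau}|-\mathbb E|X_0|\ge(c_1-4\sqrt{c_0}-3c_0)\sqrt K\ge c_1\sqrt K/2.$$

Finally, let $\psi(x)=|x|$ for $|x|\ge1$ and $\psi(x)=(1+x^2)/2$ otherwise. Both $\psi$ and $\psi'$ are $1$-Lipschitz, and $\psi$ is affine on each side of $[-1,1]$. Thus
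$$\mathbb E[\psi(X_{k+1})-\psi(X_k)\mid\mathcal F_k]\le\Delta+\frac CM\mathbf 1\{|X_k|\le5\}.$$
Summing up to $K\wedge\tau$ gives
$$\frac{c_1}2\sqrt K\le\frac12+c_0\sqrt K+\frac CM\,\mathbb E\,\#\{k<K\wedge\tau:|X_k|\le5\}.$$
Since $1\le c_0\sqrt K$, the claim follows for small $c_0$. ∎

### A.5 Proof of Theorem 5

Take $c_0$ from Lemma 9 with $B=4$. We then choose a large power of two $\Gamma$, a large constant $A$, and finally a small $c$. Implied constants depend only on $\gamma,\beta,\Gamma,A$, and not on $c$.

Split $\mathcal G$ by the residue of $\log_2\delta$ modulo $\log_2\Gamma$. One class $\delta_1>\delta_2>\cdots$ carries at least a fraction $1/\log_2\Gamma$ of the sum in the theorem. Put
$$K_i=\lfloor(c_0/(4\delta_i))^2\rfloor,\qquad M_i=\min\{\kappa,c_0\sqrt{K_i}\}.$$
Then $K_{i+1}\ge\Gamma^2K_i$ and $4K_i\le T$. A small $c$ makes every $K_i$ and $M_i$ as large as needed.

**The MDP.** For each $i$, the state $s_0$ has two actions $a_i,a_i'$, and there are two single-action states $x_i,y_i$. There is also one absorbing single-action state $\bot$.

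- Action $a_i$ leads along the path $x_i\to y_i\to\bot$.
- Action $a_i'$ pays $-\delta_i$. It leads to $y_i$ with probability $\gamma$ and to $\bot$ otherwise.

All other rewards vanish, so $J(\pi)=-(1-\gamma)\sum_i\delta_i\pi(a_i'|s_0)$. The two actions reach $y_i$ with the same discounted weight but with different delays.

By Eq. (A.1), for $k\ge3$,
$$
\begin{aligned}
\Psi_k(a_i)&=E_k(a_i)+\gamma E_{k-1}(x_i)+\gamma^2E_{k-2}(y_i)+\gamma^3W_{k-3}(\bot),\\
\Psi_k(a_i')&=-k\delta_i+E_k(a_i')+\gamma^2E_{k-1}(y_i)+\gamma^3W_{k-2}(\bot)+\gamma(1-\gamma)W_{k-1}(\bot),\\
(1-\gamma)W_k(\bot)&=E_k(\bot)-\gamma V_k(\bot).
\end{aligned}\tag{A.8}
$$
Define $X_k^i=k\delta_i+E_k(a_i)-E_k(a_i')+\gamma E_k(x_i)-\gamma E_k(\bot)$. Subtracting, and using $V_k(\bot)=\gamma V_{k-1}(\bot)+\varepsilon_k(\bot)$, we find
$$Y_k^i:=\Psi_k(a_i)-\Psi_k(a_i')=X_k^i-\gamma^2\varepsilon_{k-1}(y_i)-\gamma\varepsilon_k(x_i)+\gamma\varepsilon_k(\bot)+\gamma^2\varepsilon_{k-1}(\bot).\tag{A.9}$$
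Errors at $y_i$ therefore perturb this difference without accumulating in it.

**The errors.** Each error entry is an independent uniform sign times a predictable amplitude. The amplitude is $\kappa^{-1/2}$, with two exceptions for each $i$:

- At $y_i$ it is $1$ for $K_i<k\le4K_i$.
- At $a_i'$ its square is $\min\{1,e^{\beta|X^i_{k-1}|}/M_i\}$ for $2K_i<k\le4K_i$.

All amplitudes lie in $[\kappa^{-1/2},1]$, so Eq. (2) holds with $v=1$. Fix $i$ and write $K,M,\delta,X,Y$ for its quantities.

**There are many near ties.** Call the coordinates other than $y_i$ and $a_i'$ *calm*. Up to time $4K$, their squared amplitudes sum to at most $4K/\kappa$, plus at most $4K_j$ for $y_j$ and $a_j'$ with $j<i$. By the maximal Azuma inequality, the probability that some calm coordinate of $E_k$ exceeds $\sqrt K$ in modulus by then is at most
$$4\sum_{j\ge1}e^{-\Gamma^{2j}/16}+2(4N+1)e^{-\kappa/16}\le c_0/2.$$

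Let $\mathcal L=\{E_{2K}(y_i)\ge2A\sqrt K\}$. Symmetry and the central limit theorem give $\Pr(\mathcal L)\gtrsim1$ for large $K$. No amplitude depends on the signs at $y_i$, so conditioning on $\mathcal L$ leaves the law of the other coordinates unchanged.

Let $\tau$ be the first $k\ge2K$ at which $E_k(y_i)<A\sqrt K$ or a calm coordinate exceeds $\sqrt K$ in modulus. Then
$$\Pr(\tau<3K\mid\mathcal L)\le c_0/2+e^{-A^2/2}\le c_0,\qquad\mathbb E[|X_{2K}|\mid\mathcal L]\le2K\delta+\sqrt{8K/\kappa}\le c_0\sqrt K.$$
On $[2K,3K]$, the process $X$ has drift $\delta$ and conditional variance $\min\{1,e^{\beta|X_k|}/M\}+(1+2\gamma^2)/\kappa$. Lemma 9 therefore applies conditionally on $\mathcal L$.

Call $k\in[2K,3K)$ *good* if $\mathcal L$ holds, $k<\tau$ and $|X_k|\le5$. This event belongs to $\mathcal F_k$, and the expected number of good times is $\gtrsim M\sqrt K$.

**Near ties cause drops.** Let $k$ be good and $k+2\le j\le k+5$. By Eq. (A.8), $\Psi_j(a_i)\ge(\gamma^2A-C')\sqrt K$, while every action with another index has score at most $C'\sqrt K$. Here $C'$ depends only on $\gamma$. For large $A$, those other actions have total probability at most $2Ne^{-\beta\sqrt K}$. This is at most $\delta^2$ for small $c$, because $\log(2N)\le c/\delta$ and $\sqrt K\ge c_0/(8\delta)$. Hence
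$$\Big|J(\pi_j)+\frac{(1-\gamma)\delta}{1+e^{\beta Y_j}}\Big|\le\delta^2.$$

During the five iterations after $k$ we have $|X|\le30$, so the amplitudes at $a_i,a_i',x_i,\bot$ are $O(M^{-1/2})$. For small $c$, Eq. (A.9) then gives $|Y_j-X_k+\gamma^2\varepsilon_{j-1}(y_i)|\le\gamma^2/2$.

With conditional probability $1/16$, the next four errors at $y_i$ are $-1,-1,1,1$. In that case
$$\min\{Y_{k+2},Y_{k+3}\}\ge X_k+\gamma^2/2,\qquad\max\{Y_{k+4},Y_{k+5}\}\le X_k-\gamma^2/2.$$
Since $J$ is affine in the policy and $|X_k|\le5$, every choice of coefficients gives
$$O_{k+3}+O_{k+4}\ge J(\tilde\pi_{k+3})-J(\tilde\pi_{k+5})\gtrsim\delta.$$

Each drop is counted at most twice. Thus
$$\mathbb E\sum_{2K<k\le4K}O_k^p\gtrsim\delta^pM\sqrt K\gtrsim\delta^p\min\{\delta^{-2},\kappa/\delta\}.$$
These ranges are disjoint for different $i$, and summing over $i$ completes the proof. ∎

### A.6 Proofs of Corollaries 6 and 7

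**Upper bounds.** For $p=1$, the terms of Eq. (3) are $\min\{\delta T,1/\delta,\kappa\}$. Geometric summation on both sides of $T^{-1/2}$ gives $O(\sqrt T)$, and counting terms gives $\kappa n$. The terms outside $[\kappa/T,1/\kappa]$ sum to $O(\kappa)$, and $O(\log(2+T/\kappa^2))$ terms lie inside.

For $p=2$, put $m=\min\{\kappa,\sqrt T\}$. Every term is at most $1$. Those with $\delta<1/m$ sum to $O(1)$, and there are $O(\log(4Hm))$ others.

**Lower bounds.** Apply Theorem 5 with the following scales, using as many as are available up to $\lfloor(n-1)/4\rfloor$.

- If $p=1$ and $T\le4\kappa^2$, take the scale in $[T^{-1/2},2T^{-1/2})$. Its term is at least $\sqrt T/2$.
- If $p=1$ and $T>4\kappa^2$, take scales in $[T^{-1/2},1/\kappa]$. At least $\lfloor\log_2(\sqrt T/\kappa)\rfloor\ge1$ are available, and each term equals $\kappa$.
- If $p=2$, take scales in $[1/m,c/\log(2n)]$. For small $c'$, the number available is at least $1$ and at least a constant times $\log m/\log n$. Each term equals $1$.

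**Dithering.** The dithered errors are bounded by $b+1$ and satisfy Eq. (2) with $v=\kappa=b^2+1$. Corollary 6 gives the two oscillation bounds. The convergence bound follows from Eq. (A.6), since $g_T\le(4H\|E_T\|+4L)/T$ and $t_T\le1/(\beta T)$. ∎

### A.7 Proof of Theorem 8

Constants here depend only on $\beta$. Put $X_k=k\Delta+E_k(1)-E_k(2)$, so that $J(\pi_k)=\Delta/(1+e^{-\beta X_k})$. Given $\mathcal F_k$, the centered increment $\eta_{k+1}$ is a weighted sum of independent signs, with variance
$$\nu_k=1/m_k(1)+1/m_k(2)\in[2/M,\bar\nu].$$
We can take $\bar\nu=2$ for the on-policy allocation and $\bar\nu=4/M$ for the even one.

**Upper bounds.** Let $t=\Delta/\bar\nu$, which is at most $\beta$ for small $c$. Sub-Gaussianity gives $\mathbb Ee^{-tX_k}\le e^{-kt\Delta/2}$. The function $\phi$ of Sec. A.4 satisfies $|\phi'(x)|\le\beta e^{-tx}$ and $0\le\phi(x)\le\beta e^{-tx}/t$. Eq. (A.7) needs only bounded steps, and summing it gives
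$$\mathbb E\sum_{k\ge0}\nu_ke^{-\beta|X_k|}\le C/t.$$

Moreover, $(J(\pi_k)-J(\pi_{k+1}))_+\le C\Delta e^{-\beta|X_k|}|\eta_{k+1}|$, and $\mathbb E[|\eta_{k+1}|\mid\mathcal F_k]\le\sqrt{\nu_k}\le\nu_k\sqrt M$. The expected total decrease of $J(\pi_k)$ is therefore at most $C\Delta\sqrt M/t=C\bar\nu\sqrt M$.

The values $J(\tilde\pi_k)$ are successive points on the piecewise linear path through the values $J(\pi_k)$. Their total decrease is no larger, which proves both upper bounds.

**Lower bound.** Since $|X_k-X_{k-1}|\le3$, each $\tilde\pi_k(a)$ is within a factor $e^{3\beta}$ of $\pi_k(a)$. Also $\min_a\pi_k(a)\in[\tfrac12e^{-\beta|X_k|},e^{-\beta|X_k|}]$. The on-policy variances thus satisfy the hypothesis of Lemma 9 with $B=4e^{3\beta}$.

Take $K=\lfloor(c_0/\Delta)^2\rfloor$ and $\tau=\infty$. For small $c$ we have $M\le c_0\sqrt K$, so the expected number of times with $|X_k|\le5$ is $\gtrsim M/\Delta$.

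The increment $\eta_{k+1}$ is conditionally symmetric, with fourth moment at most $3\nu_k^2$. The Paley–Zygmund inequality gives
$$\Pr(\eta_{k+1}\le-\sqrt{\nu_k}/2\mid\mathcal F_k)\ge3/32.$$
For $c\le1/5$, such a step decreases $X$ by at least $1/(2\sqrt M)$. After any time with $|X_k|\le5$, three such steps occur with conditional probability at least $(3/32)^3$. On that event,
$$O_{k+1}+O_{k+2}\ge J(\tilde\pi_{k+1})-J(\tilde\pi_{k+3})\ge J(\pi_{k+1})-J(\pi_{k+2})\gtrsim\Delta/\sqrt M.$$
Summing over $k$ gives $\mathbb E\|\mathcal OJ\|_1\gtrsim\sqrt M$. ∎
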